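\documentclass[a4paper,12pt]{article}

\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\argmin}{\mathop{\rm argmin}\limits}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\title{A Short Proof and a Correction of the Error Bound\\ for Empirical Hypothesis Space Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

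\begin{abstract}
Empirical hypothesis space reduction, due to Yabe and Maehara, chooses a regularization coefficient from a uniform bound over the hypotheses that look nearly optimal on the sample.
Their main theorem bounds the generalization error in terms of a deterministic neighborhood of the true optimum.
This paper gives a short proof of that bound, based on one comparison inequality whose remainder is a product of two differences.
The theorem cannot be proved exactly as printed: its neighborhood is too small, and we give counterexamples for every sample size and confidence level.
We prove the same inequality, for the same algorithm and under the same assumptions, after two corrections to the neighborhood, neither of which can be omitted.
The printed statement is recovered unchanged for the variance-based parameters of the original paper.
\end{abstract}

\section{Introduction}
A regularized learner trades the fit of a hypothesis against a measure of how unreliable that fit is.
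From a sample $x^n=(x_1,\dots,x_n)$, it selects
\begin{align*}
	h_\lambda(x^n)\in\argmin_{h\in\cH}\ L(h;x^n)+\frac{\lambda}{\sqrt n}\,r_n(h;x^n),
\end{align*}
where $L$ is the empirical risk and $r_n$ is a nonnegative regularizer.
A safe choice of $\lambda$, analyzed by Maurer and Pontil~\cite{MP} for the sample standard deviation, makes the penalty cover the estimation error of all hypotheses at once.
This choice pays for the whole of $\cH$, including hypotheses that have no chance of being selected.

Yabe and Maehara~\cite{YM} proposed to discard such hypotheses first, and to compute $\lambda$ from the remaining ones using the same sample.
Let $\mu_n(\cK)$ and $\nu_n^*(\cK)$ be the coefficient and the additive term of a uniform bound over $\cK\subseteq\cH$.
Their main theorem~\cite[Theorem~9]{YM} asserts that, with probability at least $1-\delta$, the output $h(X^n)$ satisfies
\begin{align}
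	L^*(h(X^n))-L^*_{\min}\le\frac{2\mu_n(\cK)}{\sqrt n}\,(r^*_{\cH^*}+\Delta_n)+2\nu_n^*(\cK)\label{bound}
\end{align}
for an explicit sublevel set $\cK=\overline{\cF}_n$ of the true risk $L^*$.
Here $r^*_{\cH^*}$ is the ideal regularizer at the optimum, and $\Delta_n$ is the accuracy of $r_n$.

\paragraph{Our contribution}
We give a short, self-contained proof of \eqref{bound}.
It rests on two observations.
First, a single inequality compares the output with the optimum, whether the regularization coefficient is too large or too small (Lemma~\ref{lemCompare}).
One application localizes the output.
A second gives \eqref{bound}, since the sign of one factor of the remainder tells us how to choose the other.
Second, the reduced space is unchanged if the upper bound in its definition is replaced by the maximum of that bound and the regularizer (Lemma~\ref{lemAbsorb}).
Membership can therefore be checked one hypothesis at a time, without first bounding the regularizer over an auxiliary set.

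Our statement differs from the printed one in one respect.
With $\cK=\overline{\cF}_n$ the assertion is false in general (Proposition~\ref{propCounter}), because terms involving $r^*_{\cH^*}$ are lost at two points of its derivation.
Theorem~\ref{thmMain} restores these terms in the definition of the sublevel set.
The algorithm, the assumptions, the confidence level and the constants in \eqref{bound} are those of~\cite{YM}.
No correction is needed when $r^*_{\cH^*}=0$, or for the variance-based parameters of~\cite{YM} (Corollary~\ref{corOriginal}).

\paragraph{Related studies}
The closest work is~\cite{YM} itself, and we know of no other proof or correction of its main theorem.
We keep its plan of placing the random reduced space between two deterministic sets.
Our inner set is a variant of the one used there, and our verification of the outer inclusion follows the calculation there with the lost terms retained.
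Comparing empirical and true sublevel sets is an older idea from the study of localized complexities~\cite{LW,BBM,K}; see~\cite{ND,XZ} for localization in variance-based regularization.
Zrnic and Fithian~\cite{ZF} formulate a general principle of this kind for monotone families of confidence regions, and apply it to unregularized empirical risk minimization.
The three-term decomposition behind Lemma~\ref{lemCompare} is standard; see, e.g., \cite[Section~2.1]{XZ}.
What we add to it is the factored remainder and the resulting distinction by sign.
None of the results of these papers is used in our proofs.

\section{Preliminary}
\subsection{Risk minimization problem}
Fix a hypothesis space $\cH$, a distribution $\cP$ on a sample space $\cX$, and a loss $\ell:\cH\times\cX\to\bR_+=[0,\infty)$.
The true and empirical risks are
\begin{align*}
	L^*(h):=\mathrm{E}_{X\sim\cP}[\ell(h,X)],\qquad L(h;x^n):=\frac1n\sum_{i=1}^n\ell(h,x_i).
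\end{align*}
We write $L^*_{\min}$ for the minimum of $L^*$ and $\cH^*$ for its set of minimizers.
An ideal regularizer $r^*:\cH\to\bR_+$ is fixed, and $r^*_{\cH^*}:=\min_{h\in\cH^*}r^*(h)$.
Throughout, $n\ge6$, $\delta\in(0,1)$ and $X^n\sim\cP^n$.
As in~\cite{YM}, the minima that appear are assumed to be attained.
Ties may be broken arbitrarily.

\subsection{Terminology}
The following four definitions are from~\cite{YM}, and the objects they describe are assumed to be given.
A set function is \emph{monotone} if it is nondecreasing under inclusion.

\begin{df}\label{df1}
A \emph{guaranteed empirical regularizer} consists of $r_n:\cH\times\cX^n\to\bR_+$ and $\Delta_n\ge0$ such that, with probability at least $1-\delta/n$,
\begin{align}
	|r^*(h)-r_n(h;X^n)|\le\Delta_n\quad\text{for all }h\in\cH.\label{evReg}
\end{align}
\end{df}

\begin{df}\label{df2}
An \emph{empirical regularization upper-bound} is a function $u_n(\cA;x^n)$, monotone in $\cA\subseteq\cH$, with $u_n(\cA;x^n)\ge\sup_{h\in\cA}r_n(h;x^n)$.
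A \emph{true regularization upper-bound} is a function $u_n^*:2^{\cH}\to\bR_+$ with $u_n(\cA;x^n)\le u_n^*(\cA)$ for all $\cA$ and $x^n$.\footnote{In~\cite{YM}, $u_n$ may be infinite, and its properties are listed for sets on which $r_n$ is bounded. We understand $u_n$ to be infinite on any other set. The existence of $u_n^*$ then excludes such sets.}
\end{df}

\begin{df}\label{df3}
A \emph{uniform bound} consists of $\alpha_n,\beta_n\ge0$ such that, with probability at least $1-\delta/n$,
\begin{align}
	|L^*(h)-L(h;X^n)|\le\frac{\alpha_n}{\sqrt n}r^*(h)+\beta_n\quad\text{for all }h\in\cH.\label{evUnif}
\end{align}
\end{df}

\begin{df}\label{df4}
A \emph{spatial uniform bound} consists of monotone functions $\mu_n:2^{\cH}\to[0,\alpha_n]$ and $\nu_n^*:2^{\cH}\to\bR_+$ such that, for each fixed $\cA\subseteq\cH$, with probability at least $1-(n-2)\delta/n$,
\begin{align}
	|L^*(h)-L(h;X^n)|\le\frac{\mu_n(\cA)}{\sqrt n}r^*(h)+\nu_n^*(\cA)\quad\text{for all }h\in\cA.\label{evSpatial}
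\end{align}
\end{df}

We call a sample \emph{regular} if it satisfies \eqref{evReg} and \eqref{evUnif}.

\subsection{Existing study: empirical hypothesis space reduction}\label{subsecAlgo}
Put $a:=\alpha_n/\sqrt n$.
The algorithm of Yabe and Maehara~\cite[Algorithm~1]{YM} computes, in this order,
\begin{align*}
	v(x^n)&:=\min_{h\in\cH}\ L(h;x^n)+a\,r_n(h;x^n),\\
	\cG(x^n)&:=\{h\in\cH\mid L(h;x^n)\le v(x^n)+a\,(3r_n(h;x^n)+7\Delta_n)+5\beta_n\},\\
	\cF(x^n)&:=\{h\in\cH\mid L(h;x^n)\le v(x^n)+a\,(3u_n(\cG(x^n);x^n)+5\Delta_n)+5\beta_n\},\\
	h(x^n)&\in\argmin_{h\in\cH}\ L(h;x^n)+\frac{\mu_n(\cF(x^n))}{\sqrt n}\,r_n(h;x^n),
\end{align*}
and returns $h(x^n)$.
Their main theorem asserts \eqref{bound}, with probability at least $1-\delta$, for $\cK=\overline{\cF}_n$, where
\begin{align*}
	\overline{\cF}_n&:=\{h\in\cH\mid L^*(h)\le L^*_{\min}+a\,(5u_n^*(\overline{\cG}_n)+6\Delta_n)+7\beta_n\},\\
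	\overline{\cG}_n&:=\{h\in\cH\mid L^*(h)\le L^*_{\min}+a\,(6r^*(h)+11\Delta_n)+7\beta_n\}.
\end{align*}

\section{Main Results}
\subsection{Theoretical analysis of the generalization error}
Say that a nonrandom set $\cK$ with $\cH^*\subseteq\cK\subseteq\cH$ is an \emph{envelope} if $\cF(x^n)\subseteq\cK$ for every regular sample $x^n$.

\begin{thm}\label{thmMain}
For each envelope $\cK$, the output $h(X^n)$ satisfies \eqref{bound} with probability at least $1-\delta$.
In particular, this holds for $\cK=\widetilde{\cF}_n$, which is always an envelope, where
\begin{align*}
	\widetilde{\cF}_n&:=\{h\in\cH\mid L^*(h)\le L^*_{\min}+a\,(5u_n^*(\widetilde{\cG}_n)+r^*_{\cH^*}+6\Delta_n)+7\beta_n\},\\
	\widetilde{\cG}_n&:=\{h\in\cH\mid L^*(h)\le L^*_{\min}+a\,(4r^*(h)+2r^*_{\cH^*}+11\Delta_n)+7\beta_n\}.
\end{align*}
\end{thm}

There are thus two changes from Section~\ref{subsecAlgo}: $6r^*(h)$ becomes $4r^*(h)+2r^*_{\cH^*}$, and $r^*_{\cH^*}$ is added to $5u_n^*$.
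The argument in~\cite{YM} passes through the claim that $\overline{\cF}_n$ is an envelope.
Whenever that claim is true, Theorem~\ref{thmMain} gives the printed statement.
Here are two such cases.

\begin{cor}\label{corOriginal}
The bound \eqref{bound} holds for $\cK=\overline{\cF}_n$ with probability at least $1-\delta$ under either of the following conditions.

(i) $r^*_{\cH^*}=0$.

(ii) $u_n^*$ is a constant $U$, and $r^*(h)\le2U/3$ for all $h\in\cH$.
\end{cor}

The variance-based parameters of~\cite[Section~3.2]{YM} satisfy (ii).
There $U=1$, and $r^*(h)$ is the standard deviation of a $[0,1]$-valued loss, which is at most $1/2$.
The correction therefore has no effect on the derivation of the rate in~\cite[Corollary~11]{YM}.

\begin{rmk}
The function $u_n^*$ is not an input of the algorithm, and Definition~\ref{df2} allows it to be increased.
If we raise the single value $u_n^*(\overline{\cG}_n)$ to at least $u_n^*(\widetilde{\cG}_n)+r^*_{\cH^*}/5$, the new $\overline{\cF}_n$ contains the old $\widetilde{\cF}_n$ and is hence an envelope.
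In every instance, the printed statement is true for this choice of the true upper-bound.
\end{rmk}

\subsection{Necessity of the correction}
The two changes correspond to two steps in~\cite[Appendix~A.2]{YM}.
The derivation of $\cG(x^n)\subseteq\overline{\cG}_n$ uses $r^*_{\cH^*}\le r^*(h)$, which may fail for $h\notin\cH^*$.
The derivation of $\cF(x^n)\subseteq\overline{\cF}_n$ uses $v(x^n)\le L^*_{\min}+a(r^*_{\cH^*}+\Delta_n)+\beta_n$, whereas the available estimate has $2r^*_{\cH^*}$.
Both steps affect the truth of the statement.

\begin{prop}\label{propCounter}
For every $n\ge6$ and $\delta\in(0,1)$, there are instances satisfying Definitions~\ref{df1}--\ref{df4} with the following properties.

(i) In the first, $u_n$ and $u_n^*$ are exact suprema of the regularizer, and \eqref{bound} with $\cK=\overline{\cF}_n$ fails with probability greater than $\delta$.
It still fails if $\overline{\cG}_n$ is replaced by $\widetilde{\cG}_n$ in the definition of $\overline{\cF}_n$.

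(ii) In the second, \eqref{bound} with $\cK=\overline{\cF}_n$ fails for every sample.
It still fails if $r^*_{\cH^*}$ is added to $5u_n^*(\overline{\cG}_n)$ in the definition of $\overline{\cF}_n$.
\end{prop}

The first construction also shows that the coefficient $1$ of $r^*_{\cH^*}$ in $\widetilde{\cF}_n$ cannot be lowered (Remark~\ref{rmkSharp}).

\appendix

\section{Proofs}
\subsection{Proof of Theorem~\ref{thmMain}}
We suppress the sample, and write $\hat h$ for the output and $\beta$ for $\beta_n$.
Let $e$, $L$, $v$ denote $L^*$, $L(\cdot;x^n)$, $v(x^n)$, each minus $L^*_{\min}$.
Let $s$, $r$, $\rho$, $\Delta$, $u$ denote $r^*$, $r_n$, $r^*_{\cH^*}$, $\Delta_n$, $u_n(\cG)$, each multiplied by $a$.
Put $m:=\mu_n/\alpha_n\in[0,1]$, with $m:=0$ if $\alpha_n=0$, and put $\lambda:=m(\cF)$.
Then $v=\min(L+r)$, the output $\hat h$ minimizes $L+\lambda r$, and
\begin{align*}
	\cG=\{L\le v+3r+7\Delta+5\beta\},\qquad\cF=\{L\le v+3u+5\Delta+5\beta\}.
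\end{align*}
A regular sample satisfies $|s-r|\le\Delta$ and $|e-L|\le s+\beta$ on $\cH$.
Fix $h^*\in\cH^*$ with $s(h^*)=\rho$, and let $R:=\rho+\Delta$.
The bound \eqref{bound} now reads $e(\hat h)\le2m(\cK)R+2\nu_n^*(\cK)$.

\begin{lem}\label{lemAbsorb}
If $L(h)\le v+3\max\{r(h),u\}+5\Delta+5\beta$, then $r(h)\le u$, and hence $h\in\cF$.
In particular, $r\le u$ on $\cF$.
\end{lem}
\begin{proof}
If $r(h)>u$, the hypothesis puts $h$ in $\cG$. But $r\le u$ on $\cG$ by Definition~\ref{df2}.
\end{proof}

\begin{lem}\label{lemCompare}
Suppose that the sample is regular, and that $|e-L|\le ts+\nu$ at $\hat h$ and at $h^*$ for some $t,\nu\ge0$.
Then
\begin{align}
	e(\hat h)\le2tR+2\nu+(t-\lambda)\,(r(\hat h)-R).\label{key}
\end{align}
\end{lem}
\begin{proof}
Since $\hat h$ minimizes $L+\lambda r$, $r(h^*)\le R$ and $e(h^*)=0$,
\begin{align*}
	e(\hat h)&=[e(\hat h)-L(\hat h)]+[L(\hat h)-L(h^*)]+L(h^*)\\
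	&\le[t(r(\hat h)+\Delta)+\nu]+\lambda(R-r(\hat h))+[t\rho+\nu].
\end{align*}
The last expression equals the right-hand side of \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
\emph{The bound for an envelope $\cK$.}
The set
\begin{align*}
	\cS:=\{h\in\cK\mid e(h)\le\rho+\max\{\rho,s(h)\}+2\Delta+2\beta\}
\end{align*}
is nonrandom and contains $h^*$.
Outside an event of probability at most $\delta/n+\delta/n+(n-2)\delta/n=\delta$, the sample is regular and satisfies \eqref{evSpatial} for $\cA=\cS$.
Fix such a sample.

We have $L(\hat h)\le\min(L+\lambda r)\le v$, so $\hat h\in\cF\subseteq\cK$.
Apply Lemma~\ref{lemCompare} with $(t,\nu)=(1,\beta)$.
The product in \eqref{key} is then at most $\max\{0,s(\hat h)-\rho\}$, so $\hat h\in\cS$.
By \eqref{evSpatial} and monotonicity, Lemma~\ref{lemCompare} therefore applies also with $\nu=\nu_n^*(\cK)$ and any $t\in[m(\cS),m(\cK)]$.
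It suffices to choose such a $t$ that makes the product in \eqref{key} nonpositive.

If $r(\hat h)\le R$, take $t=m(\cK)$, which is at least $\lambda$ because $\cF\subseteq\cK$.

If $r(\hat h)>R$, take $t=m(\cS)$; we show that $\cS\subseteq\cF$, so that $t\le\lambda$.
Let $h\in\cS$ and $w:=\max\{r(h),u\}$.
Then $s(h)\le w+\Delta$, and $\rho\le w-\Delta$ because $R<r(\hat h)\le u$ by Lemma~\ref{lemAbsorb}.
Also $v\ge-\Delta-\beta$, because $L+r\ge e-\Delta-\beta$ and $e\ge0$.
Hence
\begin{align*}
	L(h)\le e(h)+s(h)+\beta\le3w+3\Delta+3\beta\le v+3w+4\Delta+4\beta,
\end{align*}
and $h\in\cF$ by Lemma~\ref{lemAbsorb}.
This proves \eqref{bound}.

\smallskip
\emph{The set $\widetilde{\cF}_n$ is an envelope.}
It is nonrandom and contains $\cH^*$.
For a regular sample, evaluating $L+r$ at $h^*$ gives $v\le\rho+r(h^*)+\beta\le2\rho+\Delta+\beta$.
Thus every $h\in\cG$ satisfies
\begin{align*}
	e(h)\le v+3r(h)+s(h)+7\Delta+6\beta\le4s(h)+2\rho+11\Delta+7\beta.
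\end{align*}
So $\widetilde{\cG}_n$ contains $\cG$ as well as $h^*$, and both $u$ and $r(h^*)$ are at most $\tilde u:=a\,u_n(\widetilde{\cG}_n)$.
For $h\in\cF$, Lemma~\ref{lemAbsorb} gives $s(h)\le u+\Delta$, and therefore
\begin{align}
	e(h)\le v+3u+s(h)+5\Delta+6\beta\le5\tilde u+\rho+6\Delta+7\beta.\label{outer}
\end{align}
Since $\tilde u\le a\,u_n^*(\widetilde{\cG}_n)$, we obtain $\cF\subseteq\widetilde{\cF}_n$.
\end{proof}

\subsection{Proof of Corollary~\ref{corOriginal}}
\begin{proof}
By Theorem~\ref{thmMain}, it suffices to show that $\overline{\cF}_n$ is an envelope.
Take a regular sample and $h\in\cF$.

(i) Here $\rho=0$ and $\widetilde{\cG}_n\subseteq\overline{\cG}_n$, so $\tilde u\le a\,u_n(\overline{\cG}_n)\le a\,u_n^*(\overline{\cG}_n)$.
Then \eqref{outer} gives $h\in\overline{\cF}_n$.

(ii) Insert $v\le2\rho+\Delta+\beta$ and $u\le aU$ into the first inequality of \eqref{outer}.
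Since $2\rho+s(h)\le2aU$, this gives $e(h)\le5aU+6\Delta+7\beta$, that is, $h\in\overline{\cF}_n$.
\end{proof}

\subsection{Proof of Proposition~\ref{propCounter}}
\begin{proof}
In both instances, $\cP$ is uniform on $[0,1]$, $r_n=r^*$, $\alpha_n=\sqrt n$, and $\Delta_n=\beta_n=\nu_n^*=0$.
The unique optimum is $h_0$, and $r^*(h_0)=1$.
Dividing $\ell$, $r^*$, $r_n$, $u_n$ and $u_n^*$ by $7$ gives equivalent instances with losses in $[0,1]$.

(i) Choose $p\in(0,1)$ with $(1-p)^n>\delta$, and $\theta$ with $\max\{1,2p\}<\theta<1+p^2$.
Put $q:=p(1-p)$.
The hypotheses are $h_0$, $h_1$, and one hypothesis $g_T$ for each finite $T\subseteq[0,1]$:
\begin{align*}
\begin{array}{c|ccc}
	h&\ell(h,x)&L^*(h)&r^*(h)\\\hline
	h_0&p\,\mathbf{1}[x>p]&q&1\\
	h_1&q+\theta&q+\theta&0\\
	g_T&q+\theta+4-\mathbf{1}[x\in T]&q+\theta+4&1
\end{array}
\end{align*}
Let $u_n(\cA;x^n)=u_n^*(\cA)=\sup_{\cA}r^*$, with value $0$ on the empty set.
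Let $\mu_n(\cA)=\sqrt n$ if $\cA$ contains some $g_T$, and $\mu_n(\cA)=p\sqrt n$ otherwise.
For every sample, the empirical and true risks differ by at most $p$ at $h_0$, by $0$ at $h_1$, and by at most $1$ at $g_T$.
Hence Definitions~\ref{df1}--\ref{df4} hold.

With probability $(1-p)^n>\delta$, all sample points exceed $p$.
In that event $L(h_0;x^n)=q+p^2$, so $h_1$ is the unique minimizer of $L(\cdot;x^n)+r^*$ and $v(x^n)=q+\theta$.
Since $h_0\in\cG(x^n)$, we have $u_n(\cG(x^n);x^n)=1$.
For $T=\{x_1,\dots,x_n\}$ we have $L(g_T;x^n)=v(x^n)+3$, so $g_T\in\cF(x^n)$.
Thus $\mu_n(\cF(x^n))=\sqrt n$, and the algorithm returns $h_1$, whose generalization error is $\theta$.

On the other hand, $u_n^*(\overline{\cG}_n)=u_n^*(\widetilde{\cG}_n)=1$, since both sets contain $h_0$.
With either of them, $\overline{\cF}_n=\{L^*\le q+5\}=\{h_0,h_1\}$.
The right-hand side of \eqref{bound} is then $2p<\theta$.

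(ii) Let $\cH=\{h_0,h_1,h_2\}$, with constant losses $0$, $1/2$, $7$ and regularizer values $1$, $0$, $0$, respectively.
Let $u_n(\cA;x^n)=u_n^*(\cA)$ be $1$ if $\cA\subseteq\{h_0\}$, and $3$ otherwise.
Let $\mu_n(\cA)$ be $\sqrt n$ if $h_2\in\cA$, and $0$ otherwise.
These functions are monotone and the empirical risks are exact, so Definitions~\ref{df1}--\ref{df4} hold.

For every sample, $v(x^n)=1/2$, $\cG(x^n)=\{h_0,h_1\}$ and $\cF(x^n)=\{L^*\le19/2\}=\cH$.
The algorithm thus returns $h_1$, whose generalization error is $1/2$.
However, $\overline{\cG}_n=\{h_0\}$, so $\overline{\cF}_n=\{L^*\le5\}=\{h_0,h_1\}$, and the right-hand side of \eqref{bound} is $0$.
Adding $r^*_{\cH^*}=1$ to the threshold $5$ does not change this set.
\end{proof}

\begin{rmk}\label{rmkSharp}
Suppose that the added term $r^*_{\cH^*}$ in the definition of $\widetilde{\cF}_n$ is replaced by $\kappa\,r^*_{\cH^*}$ with $0\le\kappa<1$.
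In instance (i), choose $p$ with $p^2>\kappa$, choose $\theta$ so that also $\theta>1+\kappa$, and take any $\delta<(1-p)^n$.
The modified set is $\{L^*\le q+5+\kappa\}=\{h_0,h_1\}$, so \eqref{bound} again fails with probability greater than $\delta$.
\end{rmk}

\end{document}
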